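# THE GAP OF THE SKIVING STOCK PROBLEM IS AT MOST LOGARITHMIC IN THE NUMBER OF SHORT ITEM TYPES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the one-dimensional skiving stock problem, given items are joined into as many objects of length at least $L$ as possible. Martinovic and Scheithauer bounded the additive gap $\Delta(E)$ of the pattern relaxation by $\lceil m/2\rceil$, where $m$ is the number of item types. We prove that every instance satisfies
$$\Delta(E)\le 21+24\ln(1+s/20),$$
where $s$ counts only the item types shorter than $L/3$. The other types, the availabilities and the optimal value are unrestricted. By a lower bound of Ripatti, the threshold $L/3$ cannot be lowered. For the cutting stock problem we obtain the bound $O(\log(s+2))$, where $s$ counts the types of length at most $L/3$. This strengthens the logarithmic gap bound of Hoberg and Rothvoss. The main rounding step uses the Borsuk–Ulam theorem, and no polynomial-time algorithm is claimed.

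**Keywords:** Cutting and Packing, Skiving Stock Problem, Bin Covering, Additive Integrality Gap, Discrepancy.

## 1 INTRODUCTION

An instance $E=(m,l,L,b)$ of the skiving stock problem (SSP), also known as bin covering [2, 21], contains $b_i$ items of length $l_i$ for $i=1,\dots,m$. The task is to form as many disjoint groups of total length at least $L$ as possible. In the companion cutting stock problem (CSP), all items must be placed in as few groups of total length at most $L$ as possible.

Both problems are $\mathcal{NP}$-hard, and both are usually attacked through a linear program with one variable for each admissible group. This paper studies how far the value of that program can be from the integer optimum.

Items of length at least $L/3$ are easy on their own: any three of them form an object, so only the choice of pairs matters. We show that they also contribute very little to the worst-case gap when shorter items are present. Up to an additive constant, the worst gap with $s$ short item types and arbitrarily many other types equals the worst gap with $s$ items in total.

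## 2 DEFINITIONS AND NOTATION

We scale to $L=1$ and allow real lengths. A length above $1$ can be replaced by $1$ without changing either optimum.

**Definition 1.** A *supply* is a function $b:(0,1]\to\mathbb R_+$ with finite support. Its size and its *tails* are
$$|b|=\sum_t b(t),\qquad b[t]=\sum_{u\ge t}b(u).$$
An *instance* is an integer-valued supply, and its *types* are the lengths in its support. A *pattern* is an integer-valued supply $a$ with $\sum_t t\,a(t)\ge1$.

For finitely many nonnegative pattern weights $x=(x_a)$, write $Ax=\sum_a x_a a$ and $|x|=\sum_a x_a$. Set
$$z_c^*(b)=\max\{|x| : Ax\le b,\ x\ge0\}.$$
For an instance $b$, let $z^*(b)$ be the same maximum over integer $x$. In both programs it suffices to use *minimal* patterns, from which no item can be removed. The *gap* is $\Delta(b)=z_c^*(b)-z^*(b)$. We also use the nondecreasing function
$$\Gamma(z)=\sup\{\Delta(b): b\text{ an instance with } z_c^*(b)\le z\}.$$

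**Definition 2.** A length is *short* if it is less than $1/3$, and *long* otherwise. The number of short types of an instance is denoted by $s$.

**Definition 3.** If $x$ is an optimal extreme point of the relaxation, then $b-A\lfloor x\rfloor$ is a *residual instance* of $b$. As in [15], $\beta\le m$ denotes the least number of types of a residual instance.

**Definition 4.** To *glue* two items of lengths $t,t'$ is to replace them by one item of length $\min\{1,t+t'\}$. A *reduct* of an instance is obtained by discarding, shortening and gluing items.

## 3 MOTIVATION AND CONTRIBUTIONS

The main upper bound of Martinovic and Scheithauer [15, Theorem 3 and Corollary 2] is
$$\Delta(E)<\lceil\beta/2\rceil\le\lceil m/2\rceil .$$
They name a bound of order $m/4$ as a goal for further work. Asymptotic approximation schemes for bin covering are also known [11].

For the CSP, Karmarkar and Karp [12] proved a gap of $O(\log^2 z)$, where $z$ is the LP value. Rothvoss [19] improved this, and Hoberg and Rothvoss [9] reached $O(\log z)$. Passing to a residual instance turns their bound into $O(\log m)$.

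For a long time both gaps were conjectured to be bounded. OpenAI [17] disproved this for the CSP in 2026, and Doron-Arad [5] obtained unbounded gaps with all lengths near $L/3$. Ripatti [18] then constructed instances of both problems with $n$ items and gap $\Omega(\sqrt{\log n/\log\log n})$. It is therefore natural to ask which part of an instance is responsible for a large gap.

The number of short *items* has been used as a parameter for exact algorithms [3, 13]. Our parameter is the number of short *types*, which can stay bounded while short items occur in every pattern. The results are as follows.

- Every SSP instance satisfies $\Delta\le 21+24\ln(1+s/20)$ (Theorem 3, the main result). For fixed $s$ this is a constant, whereas a bound in terms of $m$ or $z$ must grow.
- On the way we prove $\Delta<(\beta+2)/3$, and $\Gamma(z)\le15+24\ln(z/40)$ for $z\ge40$ (Section 4).
- The worst gap with at most $s$ short types exceeds the worst gap with at most $s$ items by no more than $180$. The threshold $1/3$ cannot be lowered (Subsection 6.1).
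- Every CSP instance with $s$ types of length at most $L/3$ has gap $O(\log(s+2))$ (Subsection 6.2).

Several ingredients are borrowed. Section 4 is an explicit covering counterpart of the logarithmic bound in [9]. It uses the grouping of [12] and the idea of gluing items from [19, 9].

Section 5 follows the connection between packing and the discrepancy of permutations found in [6]. It uses the classical colouring of two permutations (see [20]), binary rounding [14], and the sphere of signed partitions behind the Hobby–Rice and necklace theorems [8, 1]. Such theorems have been applied to alternating paths and cycles in matching problems with side constraints [7, 10], where the loss grows polynomially with the number of constraints.

The new step is Lemma 6. There the Borsuk–Ulam theorem is also applied to the rounding error itself, measured at test points that move with the cuts. This keeps the error in every tail bounded by an absolute constant, however many side constraints there are.

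## 4 UPPER BOUNDS IN TERMS OF THE LP VALUE

### 4.1 Price Functions and Residual Instances

A *price function* is a nondecreasing, subadditive function $w:(0,\infty)\to[0,1]$ with $w(1)=1$. We write $w(b)=\sum_t w(t)b(t)$.

**Lemma 1.** *Every supply satisfies $z_c^*(b)=\min_w w(b)$, where $w$ ranges over all price functions.*

*Proof.* Every pattern has price at least $1$, so $z_c^*(b)\le w(b)$.

Conversely, let $y\ge0$ be an optimal dual solution, indexed by the types of $b$. Define $w(t)$ as the minimum of $1$ and the least $y$-value of a multiset of these types with total length at least $t$. This function is nondecreasing and subadditive, and dual feasibility gives $w(1)=1$. Since $w\le y$ on the types of $b$, we have $w(b)\le z_c^*(b)$. □

A minimizer in Lemma 1 is called *optimal for $b$*. We record two consequences.

First, let $b,b'$ be supported in $(0,\sigma]$. For every nonnegative nondecreasing $w$, summation by parts gives
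$$b'[t]\ge(1-\varepsilon)b[t]-K\ \text{ for all }t\in(0,\sigma]
\quad\Longrightarrow\quad w(b')\ge(1-\varepsilon)w(b)-Kw(\sigma).\tag{1}$$

Second, passing to a reduct $b'$ increases neither $z^*$ nor any price. Hence
$$z_c^*(b')\le z_c^*(b),\qquad \Delta(b)\le\Delta(b')+z_c^*(b)-z_c^*(b').\tag{2}$$

The next observation is standard; see [15, Lemma 1].

**Lemma 2.** *If $b$ has $m\ge1$ types and $\bar b$ is a residual instance, then $\Delta(b)\le\Delta(\bar b)$ and $z_c^*(\bar b)<m$.*

*Proof.* Let $\bar b=b-A\lfloor x\rfloor$. The vector $x-\lfloor x\rfloor$ is feasible for $\bar b$, and adding $\lfloor x\rfloor$ to any solution for $\bar b$ gives a solution for $b$. Therefore $z_c^*(\bar b)=|x|-|\lfloor x\rfloor|$ and $z^*(b)\ge z^*(\bar b)+|\lfloor x\rfloor|$. Finally, an extreme point has at most $m$ positive entries. □

### 4.2 A Linear Bound

Heuristics with asymptotic ratio $2/3$ are known [2, 4]. We need such a guarantee relative to the LP value.

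**Theorem 1.** *Every instance satisfies $z_c^*<\frac32z^*+1$. Consequently, $\Gamma(z)\le(z+2)/3$ and*
$$\Delta<(\beta+2)/3\le(m+2)/3 .$$

*Proof.* Call an item *large* if its length exceeds $1/2$. Start an object with a longest remaining item, and append non-large items in nonincreasing order until the length reaches $1$. Repeat this as long as it succeeds.

Let $p<1$ be the greatest length remaining at the end, with $p=0$ if nothing remains. An item of length $p$ together with all other remaining non-large items has length less than $1$. Now join the remaining large items in pairs. At most one large item stays unused.

It suffices to find a feasible dual solution $y$ that gives each constructed object value at most $3/2$ and gives the unused items total value less than $1$. If $p\le3/4$, then $y(t)=t$ has these properties.

If $p>3/4$, put $\delta=1-p$ and
$$y(t)=\begin{cases}\min\{1/4,\ t/(4\delta)\},& t\le1/4,\\ \min\{t,\ 3/4\},&1/4<t\le p,\\ 1,&t>p.\end{cases}$$
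We check dual feasibility. A pattern with an item longer than $p$ has value at least $1$. If a pattern has an item in $(3/4,p]$, its other items have total length at least $\delta$ and hence value at least $1/4$. In all remaining patterns, each item satisfies $y(t)\ge t$.

Each object of the first phase starts with an item of length at least $p$ and value at most $1$. If a single item is appended, its value is at most $1/2$. If several are appended, those before the last have total length below $\delta$, and the last is also shorter than $\delta$. Their total value is then less than $1/2$.

Each pair has value at most $3/2$. The unused non-large items have total length below $\delta$, so all unused items have value less than $3/4+1/4$.

This proves the first inequality, which is equivalent to $\Delta<(z_c^*+2)/3$. For the bound in $\beta$, pass to a residual instance with $\beta$ types and apply Lemma 2 to it; the case $\beta=0$ is trivial. □

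**Remark 1.** We have $(\beta+2)/3\le\lceil\beta/2\rceil$ for all $\beta\ge3$, strictly so unless $\beta=4$. Theorem 1 also gives $\Delta<2$ whenever $m\le5$. Indeed, by Lemma 2 we may assume $z_c^*<5$. If $z_c^*\le4$, the theorem applies directly, and if $z_c^*>4$, it gives $z^*\ge3$.

### 4.3 A Logarithmic Bound by Gluing

To *round down to a grid* means to replace each length by the largest grid point not exceeding it, and to discard the item if there is no such point.

**Lemma 3.** *Let $b$ be a supply, $K>0$ and $0\le\varepsilon<1$. There is a grid such that the rounded supply $b^-$ satisfies $b^-[t]\ge(1-\varepsilon)b[t]-K$ for all $t$. The grid has at most $|b|/K$ points if $\varepsilon=0$, and at most $\varepsilon^{-1}\ln(1+\varepsilon|b|/K)$ points otherwise.*

*Proof.* Put $h_0=0$ and $h_{j+1}=(h_j+K)/(1-\varepsilon)$. For each $j\ge1$ with $h_j\le|b|$, let the grid contain the largest length $t_j$ with $b[t_j]\ge h_j$.

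Given $t$, choose $j$ maximal with $h_j\le b[t]$. If $j\ge1$, then $t_j\ge t$ and $b^-[t]\ge b[t_j]$. In all cases,
$$b^-[t]\ge h_j=(1-\varepsilon)h_{j+1}-K>(1-\varepsilon)b[t]-K.$$
For $\varepsilon=0$ we have $h_j=jK$. Otherwise $h_j=\frac K\varepsilon((1-\varepsilon)^{-j}-1)\ge\frac K\varepsilon(e^{\varepsilon j}-1)$. This bounds the number of grid points. □

**Lemma 4.** *Let $z\ge120$, and let $b$ be an instance with $z_c^*(b)\le z$ and $n=|b|>100z$. Then $b$ has a reduct $b'$ with*
$$|b'|\le0.88\,n,\qquad z_c^*(b')\ge z_c^*(b)-32z/n .$$

*Proof.* Let $b_1$ consist of the $\lceil n/2\rceil$ longest items, and let $\sigma$ be the least length among them. These items will not be changed. If $w$ is optimal for a reduct containing $b_1$, then $w(b_1)\le z$, and so
$$w(\sigma)\le2z/n.\tag{3}$$

*Step 1: Grouping.* Apply Lemma 3 to $b-b_1$ with $K=8$ and $\varepsilon=0$. The result $c$ has at most $n/16$ types, and $|c|\ge n/2-8.5$. Apply (1) and (3) with a price function optimal for $b_1+c$ to obtain
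$$z_1:=z_c^*(b_1+c)\ge z_c^*(b)-16z/n.$$

*Step 2: Fractional pairs.* Regard the types of $b_1$ and $c$ as distinct, even if two lengths agree. This does not change the LP value, since the proof of Lemma 1 still applies. Take an optimal fractional solution for $b_1+c$.

In each pattern, arrange the items from $c$ in pairs, leaving at most one of them single. Give each pair the weight of its pattern. If an amount $\gamma$ of a type $t$ of $c$ is unused, add the pair $\{t,t\}$ with weight $\gamma/2$. This defines a nonnegative vector $\mu$ indexed by pairs of types.

Let $B\mu$ be the supply consumed by these pairs, and let $S\mu$ be the supply obtained by gluing them. Both $B$ and $S$ are linear maps. The single items have total weight at most $z_1\le z$, and gluing turns patterns into patterns. Thus
$$B\mu\le c,\qquad 2|\mu|\ge|c|-z,\qquad z_c^*(b_1+c-B\mu+S\mu)\ge z_1.\tag{4}$$

*Step 3: Integral pairs.* Apply Lemma 3 to $S\mu$ with $K=4$ and $\varepsilon=0$. Let $S^-$ denote gluing followed by rounding down to this grid. Choose an extreme point $\nu$ of the nonempty polytope
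$$\{\nu\ge0: B\nu=B\mu,\ S^-\nu=S^-\mu\}.$$
It satisfies $|\nu|=|\mu|$ and has at most $n/16+|\mu|/4$ positive entries. Define the reduct
$$b'=b_1+c-B\lfloor\nu\rfloor+S\lfloor\nu\rfloor .$$
Since $z+8.5<0.011n$, the number of glued pairs is at least
$$\tfrac34|\mu|-\tfrac n{16}\ \ge\ \tfrac n8-\tfrac38(z+8.5)\ \ge\ 0.12\,n.$$
Hence $|b'|\le0.88n$.

Let $w$ be optimal for $b'$. Using subadditivity, monotonicity, (1) and (4), in this order, we get
$$\begin{aligned}w(b')&\ge w(b_1+c-B\nu+S\nu)\\&\ge w(b_1+c-B\mu+S^-\mu)\\&\ge w(b_1+c-B\mu+S\mu)-4w(2\sigma)\\&\ge z_1-4w(2\sigma).\end{aligned}$$
By (3), $4w(2\sigma)\le8w(\sigma)\le16z/n$. Together with Step 1, this proves the lemma. □

**Lemma 5.** *Let $z\ge120$. Every instance $b$ with $z_c^*(b)\le z$ has a reduct with at most $100z$ items and LP value at least $z_c^*(b)-3$. Moreover,*
$$\Gamma(z)\le\Gamma(z/3)+26.$$

*Proof.* Apply Lemma 4 until at most $100z$ items remain. Summing the losses backwards from the last application gives at most $0.32\sum_{i\ge0}0.88^i<3$.

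Now apply Lemma 3 to this reduct with $K=2$ and $\varepsilon=21/z$. By (1), the LP value decreases by at most $\varepsilon z+2=23$. The number of types is then at most $\frac z{21}\ln1051<z/3$. By Lemma 2, the resulting instance has gap at most $\Gamma(z/3)$. The claim follows from (2). □

**Theorem 2.** *For all $z\ge40$, we have $\Gamma(z)\le15+24\ln(z/40)$.*

*Proof.* The right-hand side is concave, and it exceeds $(z+2)/3$ at $z=40$ and at $z=120$. Theorem 1 therefore settles the interval $[40,120]$. For larger $z$, use induction, Lemma 5 and $24\ln3>26$. □

By Lemma 2, we have $\Delta\le\Gamma(m)$. Theorem 2 thus gives $\Delta<m/4$ for all $m\ge240$.

## 5 AN UPPER BOUND IN TERMS OF THE SHORT ITEM TYPES

We now round a fractional solution, at constant cost, until the unrounded weight is only $O(s)$. The consumption of each short type will be preserved exactly. For the long types it suffices to preserve all tails up to a constant.

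### 5.1 Two Orders with Side Constraints

We use the Borsuk–Ulam theorem in the following form: every continuous odd map from the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$ to $\mathbb R^d$ has a zero.

**Lemma 6.** *Let $q\ge1$. For $i=1,\dots,N$, let $v_i\in\mathbb R^q$ and $\alpha_i,\alpha_i'\in\mathbb R$. There is a vector $\chi\in[-1,1]^N$ such that*

1. *at most $2q$ entries of $\chi$ are different from $\pm1$;*
2. *$\sum_i\chi_iv_i=0$;*
3. *$\bigl|\sum_{i:\alpha_i\ge t}\chi_i+\sum_{i:\alpha'_i\ge t}\chi_i\bigr|\le6$ for every $t\in\mathbb R$.*

*Proof.* *Step 1: A graph.* Sort the indices by nonincreasing $\alpha_i$. Match the first with the second, the third with the fourth, and so on. Form a second matching from the $\alpha'_i$ in the same way. The union of the two matchings is a multigraph whose components are paths and even cycles, including isolated vertices and double edges.

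Renumber the indices so that each component is a block of consecutive integers, traversed in order. Every edge then either joins $i$ and $i+1$, or closes a cycle by joining the two ends of a block of even size. In both cases its endpoints have opposite parity.

The *key* of an edge of the first matching is the smaller $\alpha$-value of its endpoints. For the second matching, use $\alpha'$. List the edges of both matchings together in order of nonincreasing key.

*Step 2: A sphere of colourings.* For $u\in\mathbb S^{2q}$, divide $[0,N]$ into consecutive intervals of lengths $Nu_0^2,\dots,Nu_{2q}^2$. Let $g_u$ equal the sign of $u_j$ on the interval of index $j$. Put
$$f_i=\int_{i-1}^i g_u(\tau)\,d\tau,\qquad \chi_i=(-1)^if_i .$$
The vector $\chi$ depends continuously on $u$ and is odd in $u$. There are at most $2q$ cuts, so property 1 holds for every $u$.

Each cut causes a jump of at most $2$ in $g_u$. Averaging over $\tau\in(0,1)$ gives
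$$\sum_{i<N}|f_{i+1}-f_i|\le\int_0^1\sum_{i<N}|g_u(i+\tau)-g_u(i-1+\tau)|\,d\tau\le4q.$$

If the $k$-th edge in the list is $\{i,j\}$, define its error as $e_k=\chi_i+\chi_j$. By the parity property, $|e_k|=|f_i-f_j|$. The absolute error of a closing edge is at most the sum of the consecutive differences in its block. Therefore
$$V:=\sum_k|e_k|\le8q.\tag{5}$$

*Step 3: Moving test points.* For $\rho\ge0$, write $\operatorname{clip}(e,\rho)=\max\{-\rho,\min\{\rho,e\}\}$. For $\theta\in[0,1]$, define
$$H_u(\theta)=\sum_k\operatorname{clip}\Bigl(e_k,\ \max\Bigl\{0,\ \theta V-\sum_{j<k}|e_j|\Bigr\}\Bigr).$$
Thus $H_u(\theta)$ is the position of a walk with steps $e_1,e_2,\dots$ after it has travelled the distance $\theta V$.

For fixed $u$, the function $H_u$ is $V$-Lipschitz and satisfies $H_u(0)=0$. Every partial sum $e_1+\dots+e_k$ is one of its values. For fixed $\theta$, the formula shows that $H_u(\theta)$ is continuous and odd in $u$.

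The map
$$u\longmapsto\Bigl(\sum_i\chi_iv_i,\ H_u(1/q),\ H_u(2/q),\ \dots,\ H_u(1)\Bigr)\in\mathbb R^{2q}$$
therefore has a zero $u\in\mathbb S^{2q}$. For this $u$, property 2 holds. Every $\theta\in[0,1]$ is within distance $1/(2q)$ of a zero of $H_u$. By (5), all partial sums of the $e_k$ have absolute value at most $4$.

The sum in property 3 consists of the errors of the edges with key at least $t$, together with at most one further entry of $\chi$ from each of the two orders. These edges form an initial segment of the list. The sum is therefore at most $4+2$ in absolute value. □

### 5.2 Rounding a Fractional Solution

The next statement does not use the total length of a pattern, so it applies to both the SSP and the CSP.

**Proposition 1.** *Let $T$ be a set of $k$ lengths. Let $\mathcal A$ be a finite family of integer-valued supplies, each containing at most two items with length outside $T$. For every $x\in\mathbb R_+^{\mathcal A}$, there are $y\in\mathbb Z_+^{\mathcal A}$ and $r\in\mathbb R_+^{\mathcal A}$ with*
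$$|y|+|r|=|x|,\qquad |r|\le2k+3,\qquad \bigl|(Ay+Ar)[t]-(Ax)[t]\bigr|\le6\ \text{ for all }t>0.$$

*Proof.* Put $q=k+1$. For $a\in\mathcal A$, let $v_a=(1,(a(t))_{t\in T})$. Let $\alpha_a,\alpha'_a$ be the lengths of the items of $a$ outside $T$, using $0$ for a missing item.

Choose an integer $p\ge1$ with $2^p\ge|\mathcal A|$. Round $x$ down to a vector $x^{p}$ whose entries are multiples of $2^{-p}$. Then $|x-x^p|\le1$.

For $j=p,p-1,\dots,1$, suppose that $x^j\ge0$ and that $2^jx^j$ is integral. Apply Lemma 6 to the members $a$ for which $2^jx^j_a$ is odd. Let $F$ be the set of those members with $|\chi_a|<1$, and put $\chi_a=0$ for the even members. Replacing $\chi$ by $-\chi$ if necessary, assume $\sum_{a\in F}\chi_a\le0$. Define
$$r^j_a=\begin{cases}2^{-j}(1+\chi_a),&a\in F,\\0,&a\notin F,\end{cases}\qquad x^{j-1}=x^j+2^{-j}\chi-r^j .$$
Each odd entry of $2^jx^j$ has changed by $\pm1$. Thus $x^{j-1}\ge0$, and $2^{j-1}x^{j-1}$ is integral. Also, $|r^j|\le2q\,2^{-j}$.

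By property 2, replacing $x^j$ by $x^{j-1}+r^j$ preserves the total weight and the consumption of every length in $T$. By property 3, it changes each tail by at most $6\cdot2^{-j}$.

Finally, take $y=x^0$ and $r=(x-x^p)+\sum_jr^j$. Summing over $j$ gives $|r|\le1+2q$ and the stated tail bound. □

### 5.3 The Main Theorem

**Theorem 3.** *Every instance of the skiving stock problem with $s$ short types satisfies*
$$\Delta\le6+\Gamma(2s+11)\le21+24\ln(1+s/20).$$

*Proof.* Take an optimal fractional solution for the instance $b$ that uses only minimal patterns. A minimal pattern with at least three long items consists of exactly three long items. Replace each such pattern by the pattern consisting of three items of length $1/3$. The resulting weights $x$ satisfy
$$|x|=z_c^*(b),\qquad (Ax)[t]\le b[t]\ \text{ for all }t.$$

Let $T$ consist of the $s$ short lengths and $1/3$. Proposition 1 gives $y$ and $r$ with $|y|+|r|=z_c^*(b)$ and $|r|\le2s+5$. Let $b^+$ be $b$ with six additional items of length $1$. Then
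$$(Ay+Ar)[t]\le b^+[t]\qquad(0<t\le1).\tag{6}$$

We fill the positions of the integral demand $Ay$ one at a time. To a position of length $t_0$, assign a shortest available item of length $\ell\ge t_0$. Such an item exists by (6). Remove the position from the demand and the item from the supply.

This operation preserves (6). For $t\le t_0$, both sides decrease by one, and for $t>\ell$, neither changes. For $t_0<t\le\ell$, the choice of $\ell$ implies that the new supply has the same tail at $t$ as at $t_0$. That tail is at least the new demand tail at $t_0$, and hence at least the new demand tail at $t$.

In this way we build $|y|$ objects from $b^+$. The unused items form an instance $b'$ with $b'[t]\ge(Ar)[t]$ for all $t$. If $w$ is optimal for $b'$, then (1) gives
$$z_c^*(b')=w(b')\ge w(Ar)\ge|r|.$$
On the other hand, Lemma 1 gives
$$|y|+z_c^*(b')\le z_c^*(b^+)\le z_c^*(b)+6 .$$
Therefore $z_c^*(b')\le|r|+6\le2s+11$, and
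$$z^*(b^+)\ge|y|+z^*(b')\ge z_c^*(b)-\Gamma(2s+11).$$
Removing the six additional items destroys at most six objects. This proves the first inequality. The second follows from $\Gamma(2s+11)\le\Gamma(2s+40)$ and Theorem 2. □

**Remark 2.** By Lemma 2, the number $s$ may be counted in any residual instance. The parameter $\beta$ of [15] can thus be replaced by the number of short types that remain in such an instance.

## 6 SHARPNESS AND THE CUTTING STOCK PROBLEM

### 6.1 The Role of the Parameter and of the Threshold

Let $\Phi(s)$ be the supremum of the gap over SSP instances with at most $s$ short types. Let $\Psi(s)$ be the supremum over SSP instances with at most $s$ items in total.

**Corollary 1.** *For all $s\ge1$, we have $\Psi(s)\le\Phi(s)\le\Psi(s)+180$.*

*Proof.* The first inequality is immediate. Put $z=(2s+11)/3^5$.

If $z<120$, then $s\le14574$, and Theorem 3 gives $\Phi(s)<180$.

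If $z\ge120$, then $100z\le s$. The first part of Lemma 5 and (2) give $\Gamma(z)\le\Psi(s)+3$. Theorem 3 and five applications of the second part of Lemma 5 now yield
$$\Phi(s)\le6+5\cdot26+\Gamma(z)\le\Psi(s)+139.\qquad\square$$

Any future bound in terms of the number of items therefore holds, up to an additive constant, in terms of the number of short types.

The next proposition is essentially due to Ripatti [18, Corollary 10]. We include its derivation to make the range of lengths explicit. It uses [18, Theorem 1]: for every sufficiently large $n$, there is a CSP instance with $n$ items in $(1/4,1/2)$, LP value $n/3$, and gap $g_n=(1/4+o(1))\sqrt{\ln n/\ln\ln n}$.

**Proposition 2.** *For every $\vartheta<1/3$, there are SSP instances with $n$ items, all longer than $\vartheta$, and with*
$$\Delta\ge(1/8+o(1))\sqrt{\ln n/\ln\ln n}.$$

*Proof.* In Ripatti's instance, replace each length $t$ by $1/3-\lambda(t-1/3)$. Choose $\lambda>0$ so small that all new lengths lie in $(\max\{\vartheta,1/4\},1/2)$. Three original items fit together exactly when their images form a skiving pattern.

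A fractional cutting solution of value $n/3$ uses only triples and consumes each item exactly once. Hence the new instance has $z_c^*\ge n/3$.

Let $h$ be the maximum number of disjoint fitting triples. Any two original items fit together, so $g_n\le(n/3-h+1)/2$. Every skiving pattern other than a triple needs at least four items, so $z^*\le(n+h)/4$. It follows that $\Delta\ge(n/3-h)/4\ge g_n/2-1/4$. □

Thus, for fixed $\vartheta<1/3$, no function of the number of types shorter than $\vartheta L$ bounds the gap.

### 6.2 The Corresponding Bound for Cutting

A cutting pattern has total length at most $1$. The Gilmore–Gomory relaxation minimizes $|x|$ subject to $Ax\ge b$ and $x\ge0$. Hoberg and Rothvoss [9] proved that an instance with LP value $z$ can be packed into $z+O(\log(z+2))$ bins.

**Theorem 4.** *If a cutting stock instance has $s$ types of length at most $L/3$, then its integer optimum exceeds its LP value by at most $O(\log(s+2))$. The implied constant is absolute.*

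*Proof.* Let $T$ consist of these $s$ lengths. Every cutting pattern has at most two items outside $T$. Apply Proposition 1 to an optimal solution $x$, obtaining $y$ and $r$ with $|r|\le2s+3$.

Put the six longest items, or all items if there are fewer, into separate bins. Every tail of the remaining instance is at most the corresponding tail of $Ay+Ar$.

Process the positions of $Ay$ one at a time. Fill a position of length $t_0$ with a longest remaining item of length $\ell\le t_0$. If there is none, leave the position empty and put $\ell=0$. Then remove the position and the item.

The tail inequalities are preserved. Only the range $\ell<t\le t_0$ needs checking. There, all remaining items of length at least $t$ are longer than $t_0$, and the positions longer than $t_0$ have not changed.

We are left with an instance $b'$ satisfying $b'[t]\le(Ar)[t]$ for all $t$. Let $\eta\ge0$ be an optimal dual solution for $b'$. Define $w(t)$ as the greatest value $\eta(u)$ over the types $u\le t$ of $b'$, with $w(t)=0$ if there is none. This function is nondecreasing and gives every cutting pattern value at most $1$. By (1), the LP value of $b'$ is at most $w(b')\le w(Ar)\le|r|$.

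The theorem of Hoberg and Rothvoss packs $b'$ into $|r|+O(\log(s+2))$ bins. Altogether we use at most $6+|x|+O(\log(s+2))$ bins. □

## 7 CONCLUSIONS

The gap of the skiving stock problem is at most $21+24\ln(1+s/20)$, where $s$ is the number of types shorter than $L/3$. A bound of the same order holds for the cutting stock problem, counting the types of length at most $L/3$. In both cases the remaining types are unrestricted.

Two questions remain open. First, when all types are short, our bound has order $\log m$, as in the cutting stock result of [9], and we do not improve on that order. Theorem 3 and Proposition 2 leave $\Phi(s)$ between constant multiples of $\sqrt{\log s/\log\log s}$ and $\log s$. Second, Lemma 6 is an existence statement. It would be useful to know whether solutions with additive error $O(\log(s+2))$ can be found in polynomial time.

## REFERENCES

[1] ALON N & WEST DB. 1986. The Borsuk–Ulam theorem and bisection of necklaces. *Proceedings of the American Mathematical Society*, **98**: 623–628.

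[2] ASSMANN SF, JOHNSON DS, KLEITMAN DJ & LEUNG JYT. 1984. On a dual version of the one-dimensional bin packing problem. *Journal of Algorithms*, **5**: 502–525.

[3] BANNACH M, BERNDT S, MAACK M, MNICH M, LASSOTA A, RAU M & SKAMBATH M. 2020. Solving packing problems with few small items using rainbow matchings. *MFCS 2020*, LIPIcs **170**: 11:1–11:14.

[4] CSIRIK J, FRENK JBG, LABBÉ M & ZHANG S. 1999. Two simple algorithms for bin covering. *Acta Cybernetica*, **14**: 13–25.

[5] DORON-ARAD I. 2026. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447.

[6] EISENBRAND F, PÁLVÖLGYI D & ROTHVOSS T. 2013. Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms*, **9**(3). arXiv:1007.2170.

[7] GRANDONI F, RAVI R, SINGH M & ZENKLUSEN R. 2014. New approaches to multi-objective optimization. *Mathematical Programming*, **146**: 525–554.

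[8] HOBBY CR & RICE JR. 1965. A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, **16**: 665–670.

[9] HOBERG R & ROTHVOSS T. 2017. A logarithmic additive integrality gap for bin packing. *SODA 2017*. arXiv:1503.08796.

[10] HOGAN E, SCOTT A & TSAREV D. 2026. Colour-balanced subgraphs. arXiv:2604.09449.

[11] JANSEN K & SOLIS-OBA R. 2003. An asymptotic fully polynomial time approximation scheme for bin covering. *Theoretical Computer Science*, **306**: 543–551.

[12] KARMARKAR N & KARP RM. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. *FOCS 1982*, 312–320.

[13] LASSOTA A, ŁUKASIEWICZ A & POLAK A. 2022. Tight vector bin packing with few small items via fast exact matching in multigraphs. *ICALP 2022*.

[14] LOVÁSZ L, SPENCER J & VESZTERGOMBI K. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, **7**: 151–160.

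[15] MARTINOVIC J & SCHEITHAUER G. 2019. New theoretical investigations on the gap of the skiving stock problem. *Pesquisa Operacional*, **39**(1): 1–35.

[16] MATOUŠEK J. 2003. *Using the Borsuk–Ulam Theorem*. Springer, Berlin.

[17] OPENAI. 2026. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math.

[18] RIPATTI A. 2026. Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601.

[19] ROTHVOSS T. 2013. Approximating bin packing within $O(\log\mathrm{OPT}\cdot\log\log\mathrm{OPT})$ bins. *FOCS 2013*. arXiv:1301.4010.

[20] SPENCER J. 1987. *Ten Lectures on the Probabilistic Method*. SIAM, Philadelphia.

[21] ZAK EJ. 2003. The skiving stock problem as a counterpart of the cutting stock problem. *International Transactions in Operational Research*, **10**: 637–650.
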